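# Shortest Grammars Have Spare Room: Failure of the Exact Coding Theorem and Learning from Exact Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An upper bound on program size lets a machine identify every recursive function, but not every recursively enumerable language from text. We study what happens when the bound is replaced by the exact length of a shortest grammar. All results hold in every programming system that is optimal in the sense of Kolmogorov.

We show that for every large $n$ there is a finite language of size $n+O(1)$ to which any language of size at most $\log\log n-2$ can be appended, the size remaining $n+O(1)$. The same construction shows that the coding theorem, with a constant error term, is false for grammars. For infinitely many finite languages, the size $n$ exceeds the negative logarithm of the a priori probability by at least $(1-o(1))\log\log n$.

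For classes closed under prefixing by finite sets, it follows that the exact size improves a learner's probability of success by at most a constant factor over an arbitrary upper bound. No machine that is given the exact size identifies all recursively enumerable languages with probability bounded away from zero, even with finitely many anomalies and a bounded number of final grammars. Finally, the number of shortest grammars of a language is unbounded.

## 1 Introduction

Suppose a learner is receiving the sentences of an unknown language and has been told that the language has a grammar below some bound. Only finitely many candidates remain. The learner can eventually discard every wrong one, but several correct ones may be left, and it may never manage to settle on one of them.

There is a natural remedy. A loose bound admits many correct grammars for trivial reasons, so we might tell the learner the exact size of a shortest grammar. One expects few correct grammars of that size, on the principle that an object with many descriptions also has a shorter description. For finite strings this principle is the *coding theorem* of Levin [Lev74] and Chaitin [Cha75].

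This paper shows that the exact form of the principle fails for languages, and that the remedy fails with it. Section 1.1 recalls learning from an upper bound. Sections 1.2 and 1.3 describe the results, and Section 1.4 discusses earlier work.

### 1.1 Identification from an Upper Bound

In Gold's model [Gol67], a machine reads a *text*, that is, a listing of a language, and must converge to a grammar for it. Freivalds and Wiehagen [FW79] showed that, in the corresponding model for functions, an upper bound on the minimal program makes all recursive functions identifiable.

Jain and Sharma [JS93] found that languages behave differently. Given an upper bound, one machine eventually vacillates among finitely many correct grammars on every recursively enumerable (r.e.) language. No machine can do so with a fixed finite number of final grammars. Their learners must cope with every upper bound, however loose, so their results do not tell us whether precise information about size would remove the obstacle.

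### 1.2 Shortest Grammars

Let $\mathrm{size}(L)$ be the number of bits in the least grammar for $L$, in a fixed optimal programming system. Let $F\diamond L$ consist of a finite set $F$ followed by a shifted copy of $L$. Our main theorem provides a constant $c$ and finite sets $F_n$, for $n\ge4$, such that

$$n<\mathrm{size}(F_n\diamond L)\le n+c\quad\text{whenever}\quad \mathrm{size}(L)\le\lfloor\log\log n\rfloor-1. \tag{1}$$

Thus a nearly shortest grammar for $F_n$ can carry about $\log\log n$ arbitrary further bits, although omitting these bits saves only a constant.

Let $\mathrm{prior}(L)$ be the probability that a universal machine with random input enumerates $L$. The construction behind Result 1 gives infinitely many finite sets $F$ with

$$\mathrm{size}(F)\ \ge\ \log\frac1{\mathrm{prior}(F)}+(1-o(1))\log\log \mathrm{size}(F). \tag{2}$$

A third consequence concerns lists. A list of $w$ programs can be effectively replaced by at most $w/m$ programs without losing any total function that occurs $m$ times. For languages, no fixed multiplicity $m$ permits any fixed fraction of the list to be saved.

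### 1.3 Identification from the Exact Size

Result 1 lets a learner that has only a loose bound for $L$ construct a related language whose size it knows to within a constant. For classes closed under the operations $L\mapsto F\diamond L$, we obtain

$$\text{success probability }\theta\text{ from the exact size}\ \Longrightarrow\ \text{success probability }\theta/c\text{ from any upper bound}. \tag{3}$$

We deduce that the class of all r.e. languages cannot be identified from text and exact size by a finite team, or with any fixed positive probability. This remains true with finitely many anomalies and any fixed finite number of final grammars. It follows that no optimal programming system gives every language a unique shortest grammar, or even boundedly many.

### 1.4 Related Research

The comparison of size with a priori probability for r.e. sets goes back to Solovay [Sol77]. Writing $h=\log(1/\mathrm{prior}(L))$, he proved $\mathrm{size}(L)\le 3h+O(\log h)$. Vereshchagin [Ver07] replaced 3 by 2 for finite sets, and Shekhovtsov, Vereshchagin, and Zakharov [SVZ23] did so for all sets.

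These authors reduce the comparison to a game, called *Cats versus Ants* in [SVZ23], in which a few growing sets must match every set enumerated with probability at least $\varepsilon$. They report that only the trivial lower bound $\Omega(1/\varepsilon)$ on the number of sets is known. Ageev's quadratic bound [Age02] concerns a different game and does not carry over. Our argument gives $\Omega(\varepsilon^{-1}\log\log\varepsilon^{-1})$. Our sizes are plain lengths, so the gap in Result 2 is not a cost of self-delimiting codes.

Gács [Gac83] and Day [Day11] proved an analogous separation for monotone complexity. Like them, we use a recursive strategy that accumulates small gains. The elimination rounds within our strategy resemble the adversary for on-line assignment of Azar, Naor, and Rom [ANR95].

Hoyrup and Rojas [HR17] compare the information in a size bound with that in a program. Probabilistic identification is treated by Pitt [Pit89]. The auxiliary diagonalization in Lemma 4 nests the method of forcing mind changes used by Blum and Blum [BB75] and Case [Cas99].

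## 2 Preliminaries

### 2.1 Notation

For recursion theory we follow [Rog67]. We write $N$ for the natural numbers, $\|S\|$ for the cardinality of $S$, and $\langle\cdot,\cdot\rangle$ for Cantor's pairing function. Logarithms have base 2. The class of r.e. subsets of $N$ is $\mathcal E$. For $a\in N$, an *$a$-variant* of $L$ differs from $L$ on at most $a$ numbers. A *$*$-variant* differs from it on finitely many.

For a nonempty finite set $F$, put

$$F\diamond L=F\cup\{\max(F)+1+y\mid y\in L\}.$$

In particular, $F\diamond\emptyset=F$.

### 2.2 Programming Systems

We fix an acceptable programming system $\varphi$ that is *optimal* [Sch75]: for every effective numbering $\psi$ of partial recursive functions there is a recursive $g$ with $\varphi_{g(i)}=\psi_i$ and $g(i)=O(i+1)$. The language with grammar $i$ is $W_i=\mathrm{domain}(\varphi_i)$. Its finite part enumerated in $t$ steps is $W_{i,t}$.

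Let $\mathrm{len}(i)$ be the least $n$ with $i<2^n$. Let $\mathrm{mingram}(L)$ be the least grammar for $L$, and put $\mathrm{size}(L)=\mathrm{len}(\mathrm{mingram}(L))$. A grammar for $L$ of this length is a *shortest* grammar. The size and the shortest programs of a function are defined likewise. By optimality, every uniformly r.e. sequence $A_0,A_1,\ldots$ satisfies

$$\mathrm{size}(A_i)\le\mathrm{len}(i)+O(1). \tag{4}$$

Some assumption of this kind is necessary. In an acceptable system in which only powers of 2 generate nonempty languages, the size of a nonempty language determines a grammar for it.

A *probabilistic enumerator* enumerates a set while reading fair coin tosses. Fix a universal one, which selects the $i$-th enumerator with probability $2^{-i-1}$ and simulates it. Let $\mathrm{prior}(L)$ be the probability that it enumerates exactly $L$. Up to a constant factor, this dominates the corresponding probability for any other enumerator.

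### 2.3 Learning Machines

A *text* is a map $T:N\to N\cup\{\#\}$. It is a text for $\mathrm{content}(T)$, the set of numbers in its range. Its initial segment of length $s$ is $T[s]$. The letters $\sigma,\tau$ denote finite sequences, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$.

**Definition 1** A *probabilistic learning machine* $\mathbf M$ computes a grammar $\mathbf M^\omega(x,\sigma)$ from additional information $x\in N$, a finite sequence $\sigma$, and an infinite sequence $\omega$ of fair coin tosses. It halts for all $x$, $\sigma$, and $\omega$.

By compactness, one can compute the exact joint distribution of any finitely many outputs.

**Definition 2** Let $a\in N\cup\{*\}$, and let $b\ge1$ be an integer. We write $\Pr^a_b(\mathbf M,x,T)$ for the probability of the following event: some set of at most $b$ grammars, each for an $a$-variant of $\mathrm{content}(T)$, contains $\mathbf M^\omega(x,T[s])$ for all but finitely many $s$.

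The case $a=0$, $b=1$ is Gold's criterion. We allow the final grammars to depend on the text, which only strengthens the negative results.

## 3 Shortest Programs and Grammars

### 3.1 Definitions

The constructions rest on a finite game, a discrete relative of the games in [Ver07, SVZ23].

**Definition 3** The *$m$-token game* is played by Alice and Bob with a finite set of *points* and a set of *tokens*. Each token has a *reach*, which is a set of points. A move consists of three steps.

1. Alice names a set $Z$ of $m$ points, called a *request*.
2. Bob *uses* a token whose reach meets $Z$. Its reach becomes $Z$.
3. Every other token whose reach meets $Z$ has $Z$ added to its reach.

The points will be sets that we enumerate, and the tokens will be competing grammars. The reach of a grammar will record which of our sets contain the marker to which it last committed itself.

**Definition 4** An *$(m,w,u)$-strategy* is a computable strategy for Alice with the following property. From any initial reaches, it makes finitely many requests, all within a prescribed set of $w$ points. If Bob answers all of them, he uses at least $u$ distinct tokens.

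### 3.2 Results

We begin with functions, for which many descriptions do yield a short one. The following proposition is a standard tree argument, included for comparison. The analogue of part (c) for strings is due to Chaitin [Cha76].

**Proposition 1**

(a) *From $m\ge1$ and a list of $w$ programs one can compute a list of at most $w/m$ programs that includes a program for every total function occurring at least $m$ times in the first list.*

(b) *If a fixed probabilistic machine computes the total function $f$ with probability $\theta>0$, then $\mathrm{size}(f)\le\log(1/\theta)+O(1)$.*

(c) *The number of shortest programs of a recursive function is bounded by a constant.*

**Proof of Proposition 1:** For (a), call a finite initial segment of a function *heavy* if at least $m$ of the listed programs extend it. Enumerate the heavy segments and handle each as follows.

- Ignore it if one of the new programs already extends it.
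- Otherwise, if it extends the current segment of a new program already started, extend that program accordingly.
- Otherwise, start another program with this segment.

The current segments remain heavy and pairwise incomparable, so at most $w/m$ programs are started. If all initial segments of $f$ are heavy, then one program extends infinitely many of them and computes $f$.

For (b), call a segment heavy if it is extended with probability greater than $2^{-n}$. Uniformly in $n$, the same procedure gives at most $2^n$ programs. Number them within $[2^n,2^{n+1})$ and use optimality.

For (c), suppose $f$ has $2^d$ programs of length $n=\mathrm{size}(f)$. Apply (a) to the programs below $2^n$. Then $f$ is described by a self-delimiting code for $d$ followed by $n-d$ bits. Hence $n\le n-d+O(\log(d+2))$, which bounds $d$. □

All three parts fail for languages. We first state the main theorem.

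**Theorem 1** *There are a constant $c$ and nonempty finite sets $F_n$, for $n\ge4$, with canonical indices computable in the limit from $n$, such that for every $L\in\mathcal E$:*

(a) $\mathrm{size}(F_n\diamond L)>n$;

(b) *if $\mathrm{size}(L)\le\lfloor\log\log n\rfloor-1$, then $\mathrm{size}(F_n\diamond L)\le n+c$.*

The proof needs two lemmas. By making disjoint requests, Alice can force about $w/m$ tokens with $w$ points. The first lemma shows that, with enough points, she can force almost $w$.

**Lemma 1** *Let $m\ge1$, $r\ge2$, and $B=mr^{m-1}$. For $0\le j\le(r-1)B$, put*

$$w_j=rB^j,\qquad u_j=jB^{j-1}.$$

*An $(m,w_j,u_j)$-strategy can be found effectively from $m,r,j$. In particular, for $j=(r-1)B$ it forces $(1-1/r)w_j$ tokens.*

**Proof of Lemma 1:** We use the following observation.

> (†) Suppose that from some moment on, every request lies within one of several pairwise disjoint blocks. A token subsequently used in one block is never afterwards used in another.

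Indeed, once the token is used in a block, its reach lies in that block. Requests in the same block preserve this, and requests in other blocks do not meet its reach.

We proceed by induction on $j$. Since $u_0=0$, the first strategy makes no requests. Suppose $j<(r-1)B$ and the $j$-th strategy is available. To *fill* a block of $w_j$ points means to run that strategy on the block, stopping as soon as $u_j$ distinct tokens have been used in it. Thus filling a block uses exactly $u_j$ tokens, and

$$u_j\le(1-1/r)w_j. \tag{5}$$

Alice now has $w_{j+1}=mr^{m-1}w_j$ points. She divides them into $r^{m-1}w_j$ *groups* of $m$ points and orders each group. She then plays as follows.

*Opening.* She requests each group once. The token used for a group is called its *group token*. The groups are disjoint, so the group tokens are distinct, and at the end of the opening each has its own group as its reach. All groups are declared *live*.

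*Round $i$, for $i=1,\ldots,m$.* The round begins with $r^{m-i}w_j$ live groups. Alice takes the $i$-th point of each, divides these points into $r^{m-i}$ blocks of size $w_j$, and fills the blocks in turn.

By (5), the number of tokens used in this round is at most a fraction $1-1/r$ of the number of live groups. So at least a fraction $1/r$ of the live groups have a group token that was not used in this round. Alice keeps exactly that fraction live, choosing among those groups.

*Closing.* Some points have not yet been placed in a block. Their number is a multiple of $w_j$. Alice divides them into blocks of size $w_j$ and fills these too.

Altogether she has filled $B$ pairwise disjoint blocks. By (†), Bob has used $Bu_j$ distinct tokens in them.

After Round $m$ there are $w_j/r=B^j$ live groups. Their group tokens were not used in any round. Let $Y$ be the union of the blocks filled during the rounds. Every point of a surviving group lies in $Y$, as does every request made during the rounds. Hence the reaches of the surviving group tokens lie in $Y$. The closing requests avoid $Y$, so these tokens cannot be used in the closing either.

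These $B^j$ tokens, which were used in the opening, are therefore different from all tokens used in blocks. The total is at least

$$Bu_j+B^j=(j+1)B^j=u_{j+1}.\qquad\square$$

The second lemma turns a strategy into an enumeration of languages.

**Lemma 2** *Given an $(m,w,u)$-strategy and a finite set $G$ of fewer than $u$ grammars, one can effectively enumerate sets $U_p,V_p$, for $p<w$, and compute in the limit a nonempty finite set $F$, such that:*

(a) *no member of $G$ is a grammar for a language of the form $F\diamond L$;*

(b) *for some distinct $p_0,\ldots,p_{m-1}$ and all $i<m$, we have $U_{p_i}=F$ and $V_{p_i}=F\diamond W_i$.*

**Proof of Lemma 2:** We simulate the game with points $0,\ldots,w-1$ and with the members of $G$ as tokens. Initially every reach contains all points, and all $U_p,V_p$ are empty. A clock $t$ starts at 0 and is never reset. Begin with Stage 0.

*Stage $s$*

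1. Let $Z=\{p_0<\cdots<p_{m-1}\}$ be Alice's next request. Choose a *marker* $y_s$ larger than every number enumerated so far into any $V_p$.
2. Let $D_s$ consist of $y_s$ and all numbers enumerated so far into the sets $V_p$ with $p\in Z$. Enumerate $D_s$ into $U_p$ and $V_p$ for every $p\in Z$.
3. Repeat the following two actions until some $e\in G$ satisfies $W_{e,t}\cap[0,y_s]=D_s$:
   - increase $t$ by one;
   - for each $i<m$, enumerate $D_s\diamond W_{i,t}$ into $V_{p_i}$.
4. Take the least such $e$ as Bob's answer, and go to Stage $s+1$.

*End of Stage $s$*

We check that Bob's answers are legal. At the end of Stage $s'$, the points $p$ with $y_{s'}\in V_p$ are precisely those requested in that stage. In a later stage, this marker can enter a set only in Step 2, because Step 3 adds only numbers above the current marker. It then enters all the requested sets if and only if one of them already contains it. Consequently, the reach of a token last used in Stage $s'$ is exactly the set of points whose $V$-sets contain $y_{s'}$.

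Now suppose $e$ is selected in Stage $s$. If it has never been used, its reach contains all points. Otherwise, let $s'$ be the stage of its last use. Then $y_{s'}\in W_{e,t}$ and $y_{s'}<y_s$, so $y_{s'}\in D_s$. Some requested set therefore contained $y_{s'}$ at the start of Stage $s$. Thus the reach of $e$ meets $Z$, as required.

Since $\|G\|<u$, Bob cannot answer all of Alice's requests. So some Stage $s$ never ends. Put $F=D_s$, which is the limit of the sets chosen in Step 2. Its maximum is $y_s$, and (b) follows from Steps 2 and 3.

If $e\in G$ were a grammar for some $F\diamond L$, then $W_{e,t}\cap[0,y_s]=F$ for all large $t$, and the stage would end. This proves (a). □

**Proof of Theorem 1:** Given $n\ge4$, put

$$k=\lfloor\log\log n\rfloor-1,\qquad m=2^k,\qquad B=m2^{m-1}.$$

Lemma 1 with $r=2$ gives an $(m,2B^B,B^B)$-strategy. The number $2B^B$ is a power of 2. Since $m$ is a power of 2, we have $m^2\le2^m$, and so

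$$\log(2B^B)=1+B(k+m-1)\le 2mB=m^22^m\le2^{2m}\le n.$$

Thus $2^{n+2}$ points can be divided into blocks of size $2B^B$. By (†), running the strategy on each block gives an $(m,2^{n+2},2^{n+1})$-strategy.

Apply Lemma 2 to this strategy with $G=\{0,\ldots,2^n-1\}$. Denote the resulting sets by $U_{n,p}$, $V_{n,p}$, and $F_n$. Part (a) of the theorem is Lemma 2(a).

Give $V_{n,p}$ the number $2^{n+2}+p$. This number determines $n$ and $p$, so we obtain a uniformly r.e. sequence, with unassigned numbers denoting $\emptyset$. By (4), there is a constant $c$ with $\mathrm{size}(V_{n,p})\le n+c$ for all $n,p$. If $\mathrm{size}(L)\le k$, then $L=W_i$ for some $i<m$. By Lemma 2(b), $F_n\diamond L$ is one of the sets $V_{n,p}$. This proves (b). □

From now on, $c$ denotes this constant, enlarged to a power of 2. We also write

$$n_k=2^{2^{k+1}},$$

so that Theorem 1(b) with $n=n_k$ applies to all languages of size at most $k$.

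The next theorem says that the coding theorem for languages cannot have a constant error term.

**Theorem 2** *There are infinitely many finite sets $F$ such that, with $\ell=\mathrm{size}(F)$,*

$$\ell\ \ge\ \log\frac1{\mathrm{prior}(F)}+\log\log\ell-\log\log\log\ell-O(1).$$

**Proof of Theorem 2:** Consider the following probabilistic enumerator. It selects $j\ge1$ with probability $2^{-j}$ and puts $k=2^j$ and $n=n_k$. It then selects $p<2^{n+2}$ uniformly and enumerates $U_{n,p}$.

By Lemma 2(b), it enumerates $F_n$ with probability at least $k^{-1}2^k2^{-n-2}$. Hence

$$\log\frac1{\mathrm{prior}(F_n)}\le n-k+\log k+O(1).$$

For large $k$, Theorem 1 with $L=\emptyset$ gives $n<\mathrm{size}(F_n)\le n+c$. Since $k=\log\log n-1$, the inequality follows. □

For lists, the contrast with Proposition 1(a) is as large as it can be: keeping the whole list is asymptotically optimal.

**Theorem 3** *For every $m\ge1$ and $\delta\in(0,1)$, the following is impossible for all sufficiently large $w$: to compute, from each list of $w$ grammars, fewer than $(1-\delta)w$ grammars that include one for every finite language occurring at least $m$ times in the list.*

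**Proof of Theorem 3:** Choose $r>1/\delta$. Run the last strategy of Lemma 1 on as many disjoint blocks as fit into $w$ points. By (†), for large $w$ this gives an $(m,w,u)$-strategy with $u\ge(1-\delta)w$.

Suppose the algorithm exists. By the recursion theorem, there are grammars $e_0,\ldots,e_{w-1}$ that behave as follows. Grammar $e_p$ computes the output $G$ of the algorithm on $(e_0,\ldots,e_{w-1})$ and then enumerates the set $U_p$ of Lemma 2. The resulting finite set $F$ occurs at least $m$ times in this list but has no grammar in $G$. □

**Remark:** The combinatorial argument in Lemma 2 uses only the fact that the competing sets grow. In the proof of Theorem 1, a fraction $\varepsilon=m/2^{n+2}$ of the sets $U_{n,p}$ equal $F_n$, and $2^n$ competitors all miss it. Since $m>(\log n)/4$, this gives the bound $\Omega(\varepsilon^{-1}\log\log\varepsilon^{-1})$ mentioned in Section 1.4.

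## 4 Language Identification from the Exact Size

### 4.1 Definitions

The first criterion below is a probabilistic form of identification from an upper bound, as in [JS93]. The second supplies the exact size instead.

**Definition 5** Let $a\in N\cup\{*\}$, let $b\ge1$ be an integer, and let $0<\theta\le1$.

(i) $\mathcal L\in\mathbf{Prob}_\theta\mathbf{TxtBfex}^a_b$ if some $\mathbf M$ satisfies $\Pr^a_b(\mathbf M,x,T)\ge\theta$ for every $L\in\mathcal L$, every text $T$ for $L$, and every $x\ge\mathrm{mingram}(L)$.

(ii) $\mathcal L\in\mathbf{Prob}_\theta\mathbf{TxtSfex}^a_b$ if some $\mathbf M$ satisfies $\Pr^a_b(\mathbf M,\mathrm{size}(L),T)\ge\theta$ for every $L\in\mathcal L$ and every text $T$ for $L$.

**Definition 6** A class $\mathcal L$ is *closed under prefixing* if $F\diamond L\in\mathcal L$ for all $L\in\mathcal L$ and all nonempty finite $F$.

Examples are $\mathcal E$, the recursive languages, and the infinite r.e. languages.

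### 4.2 Results

The exact size $n$ supplies the upper bound $2^n$, so criterion (i) implies criterion (ii). Theorem 4 gives a converse for classes closed under prefixing. The loss depends only on the programming system.

**Theorem 4** *If $\mathcal L$ is closed under prefixing and $\mathcal L\in\mathbf{Prob}_\theta\mathbf{TxtSfex}^a_b$, then $\mathcal L\in\mathbf{Prob}_{\theta/c}\mathbf{TxtBfex}^a_b$.*

The theorem is immediate from the following simulation.

**Lemma 3** *For every $\mathbf M$ there is a machine $\mathbf M'$ with the following property. Let $x\ge\mathrm{mingram}(L)$, $k=\mathrm{len}(x)$, and $L'=F_{n_k}\diamond L$. For every text $T$ for $L$ there is a text $T'$ for $L'$ such that, for all $a,b$,*

$$\Pr\nolimits^a_b(\mathbf M',x,T)\ \ge\ \frac1c\,\Pr\nolimits^a_b(\mathbf M,\mathrm{size}(L'),T').$$

**Proof of Lemma 3:** The machine $\mathbf M'$ uses its first $\log c$ coins to select $d\in\{1,\ldots,c\}$ uniformly. On input $x,T[s]$, it computes the $s$-th approximation $F$ to $F_{n_k}$, which we may take to be nonempty. It forms the sequence that lists $F$ in increasing order and then lists $T[s]$, with every number increased by $\max(F)+1$.

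Using the remaining coins, it runs $\mathbf M$ on this sequence with additional information $n_k+d$. If the result is $e$, it outputs a grammar, computed from $e$ and $\max(F)$, for

$$\{y\mid \max(F)+1+y\in W_e\}.$$

Once the approximation has converged, the sequences given to $\mathbf M$ are the successive initial segments of one text $T'$ for $L'$. The translation of grammars is then fixed. It increases neither the number of anomalies nor the number of final grammars. Since $\mathrm{size}(L)\le k$, Theorem 1 shows that $n_k+d=\mathrm{size}(L')$ with probability $1/c$, independently of the coins used by $\mathbf M$. □

We now apply the simulation to the class of all r.e. languages.

**Theorem 5** *Let $\mathbf M$ be a probabilistic learning machine. For all sufficiently large $k$, and all positive integers $q,b$ with*

$$(2cqb+1)^{2cq+1}\le2^{k/8},$$

*there are $L\in\mathcal E$ with $n_k<\mathrm{size}(L)\le n_k+c$ and a text $T$ for $L$ such that*

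$$\Pr\nolimits^*_b(\mathbf M,\mathrm{size}(L),T)<1/q.$$

**Corollary 1** *For every $\theta>0$ and every finite $b$, $\ \mathcal E\notin\mathbf{Prob}_\theta\mathbf{TxtSfex}^*_b$.*

A probabilistic machine can guess a successful member of a finite team, so Corollary 1 excludes finite teams. It can also guess any fixed number of further bits. Hence even the exact size together with a fixed number of leading digits of the minimal grammar is insufficient. The fixed bound $b$ cannot be dropped, by [JS93, Proposition 16].

To prove Theorem 5, we need a short list of languages on one of which a given machine fails.

**Lemma 4** *Given $\mathbf M$, $x$, and positive integers $q,b$, one can effectively enumerate $(2qb+1)^{2q+1}$ languages, one of which has a text $T$ with $\Pr^*_b(\mathbf M,x,T)<1/q$.*

**Proof of Lemma 4:** We first dispose of anomalies and vacillation. For a set $A$, let $\widehat A=\{\langle y,z\rangle\mid y\in A,\ z\in N\}$. A text $T$ for $A$ gives a text $\widehat T$ for $\widehat A$, defined by $\widehat T(\langle i,z\rangle)=\langle T(i),z\rangle$, with value $\#$ if $T(i)=\#$. The segment $\widehat T[s]$ is computable from $T[s]$.

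Let $H^\omega(T[s])$ be the set of the last $b$ distinct grammars output by $\mathbf M^\omega(x,\cdot)$ on initial segments of $\widehat T[s]$, or all of them if there are fewer. Say that a set of grammars *fits* $A$ if it contains a grammar for a $*$-variant of $\widehat A$. Two facts are immediate.

- Each value of $H$ fits at most $b$ sets, since $A\ne A'$ implies that $\widehat A$ and $\widehat{A'}$ differ infinitely.
- If $\mathbf M^\omega$ succeeds on $\widehat T$ in the sense of Definition 2, with parameters $*$ and $b$, then $H^\omega$ converges on $T$ to a value that fits $A$.

Call $A$ *bad* if, on some text for $A$, the probability that $H$ converges to a value fitting $A$ is less than $1/q$. Put $r=2qb+1$. It suffices to enumerate $r^{2q+1}$ sets $A$, one of which is bad, and to take the corresponding sets $\widehat A$.

For $\sigma\subseteq\tau$, let $\mathrm{ch}(\sigma,\tau)$ be the probability that $H(\tau')\ne H(\sigma)$ for some $\tau'$ with $\sigma\subseteq\tau'\subseteq\tau$. This rational number is computable.

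We define procedures $\Pi_j(\sigma)$, each controlling $r^j$ sets. Every call first enumerates $\mathrm{content}(\sigma)$ into all its sets, and $\Pi_0(\sigma)$ does nothing more. For $j\ge1$, the call sets $\sigma_0=\sigma$ and begins Stage 0.

*Stage $s$*

1. All $r^j$ sets now equal $\mathrm{content}(\sigma_s)$. Divide them into $r$ groups of equal size. Choose distinct numbers $y_1,\ldots,y_r$ not previously chosen or enumerated by any call.
2. In parallel, run $\Pi_{j-1}(\sigma_sy_i)$ on the $i$-th group, for $i=1,\ldots,r$. At the same time, search for $\tau\supseteq\sigma_s$ whose content has been enumerated into one of the sets and which satisfies $\mathrm{ch}(\sigma_s,\tau)\ge j/(2q)$.
3. If such a $\tau$ is found, stop these calls and their subcalls. Let $\sigma_{s+1}$ be a proper extension of $\tau$ whose content is the union of all $r^j$ sets as enumerated so far. Enumerate this union into all of them, and go to Stage $s+1$.

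*End of Stage $s$*

We claim that a call $\Pi_j(\sigma)$ that is never stopped has one of two outcomes.

(i) One of its sets is bad.

(ii) All its sets equal one set, which has a text extending $\sigma$ on which $H$ diverges with probability at least $j/(2q)$.

For $j=0$, outcome (ii) holds trivially. Let $j\ge1$ and assume the claim for $j-1$.

*Case 1: Every stage ends.* All the sets equal the content of the text $T=\bigcup_s\sigma_s$. For each $s$, with probability at least $j/(2q)$, the value of $H$ changes between $\sigma_s$ and $\sigma_{s+1}$. The probability that infinitely many of these events occur is therefore at least $j/(2q)$. This is outcome (ii).

*Case 2: Stage $s$ never ends.* Suppose no set is bad. By induction, the $i$-th group enumerates a single set $A_i$. This set has a text $T_i\supseteq\sigma_s$ on which $H$ diverges with probability at least $(j-1)/(2q)$. The sets $A_i$ are distinct, since $y_i$ belongs only to $A_i$.

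The search in Step 2 fails, so the probability that $H$ ever changes on $T_i$ after $\sigma_s$ is at most $j/(2q)$. Hence the probability that it changes after $\sigma_s$ and nevertheless converges is at most $1/(2q)$. As $A_i$ is not bad,

$$\Pr[H(\sigma_s)\text{ fits }A_i]\ \ge\ \frac1q-\frac1{2q}=\frac1{2q}.$$

Each value of $H$ fits at most $b$ sets, so summing over $i$ gives $r/(2q)\le b$. This contradicts $r=2qb+1$. Thus outcome (i) holds, and the claim is proved.

Run $\Pi_{2q+1}$ on the empty sequence. Outcome (ii) would require a probability greater than 1, so one of its sets is bad. □

**Proof of Theorem 5:** Let $\mathbf M'$ be the machine of Lemma 3. For each $k,q,b$, apply Lemma 4 to $\mathbf M'$ with $x=2^k-1$ and parameters $cq,b$. This gives uniformly r.e. languages

$$A_{k,q,b,i},\qquad i<(2cqb+1)^{2cq+1}.$$

Number them by interleaving the binary digits of $k,q,b,i$. Under the hypothesis of the theorem, and for large $k$, all four numbers are at most $2^{k/8}$. By (4), the languages then have size at most $k/2+O(1)$, where the constant does not depend on $k,q,b,i$. So for large $k$, the number $x$ is an upper bound on the minimal grammar of each.

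One of them, say $A$, has a text on which $\mathbf M'$, given $x$, succeeds with probability less than $1/(cq)$. By Lemma 3, the language $L=F_{n_k}\diamond A$ has a text on which $\mathbf M$, given $\mathrm{size}(L)$, succeeds with probability less than $1/q$. Theorem 1 gives the bounds on $\mathrm{size}(L)$. □

The last result does not mention learning. It shows that Proposition 1(c) fails for languages, however the optimal system is designed.

**Corollary 2** *There is $\gamma>0$, depending on the optimal programming system, such that infinitely many r.e. languages $L$ have more than $(\log\mathrm{size}(L))^\gamma$ shortest grammars.*

**Proof of Corollary 2:** We use the learner of [JS93, Proposition 16], restricted to grammars of one length. Given $\ell$ and $T[s]$, assign to each grammar $e$ of length $\ell$ the largest $z\le s$ such that $W_{e,s}$ and $\mathrm{content}(T[s])$ agree below $z$. Output the least grammar with the highest score.

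On a text for $L$, the score of a wrong grammar stays bounded, while that of a correct grammar tends to infinity. So if $\ell=\mathrm{size}(L)$, all but finitely many outputs are shortest grammars for $L$.

Apply Theorem 5 to this deterministic machine, with $k$ large, $q=1$, and

$$b=\left\lfloor\frac{2^{k/(16c+8)}-1}{2c}\right\rfloor.$$

The resulting language must have more than $b$ shortest grammars. It also satisfies $\mathrm{size}(L)>n_k$ and $\log\mathrm{size}(L)\le2^{k+2}$. Any positive $\gamma<1/(16c+8)$ therefore works. □

## 5 Conclusion

In every optimal programming system, total functions and r.e. languages compare as follows.

| | Recursive functions | R.e. languages |
|---|---|---|
| Excess of size $n$ over $\log(1/\text{probability})$ | at most $O(1)$ | at least $(1-o(1))\log\log n$, infinitely often |
| Entries needed to retain all $m$-fold entries of a list of length $w$, for fixed $m$ | at most $w/m$ | $(1-o(1))w$ |
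| Number of shortest descriptions | bounded | unbounded |
| Whole class identifiable from the exact size | yes, by [FW79] | not from text, with any fixed positive probability |

The obstacle found by Jain and Sharma thus persists when the size bound is exact. It is already present among the shortest grammars.

Our results on the coding theorem are lower bounds only. We do not improve the upper bound of [SVZ23], and we have not shown that the order $\log\log n$ in Theorems 1 and 2 is the largest possible.

## References

[Age02] M. Ageev. Martin's game: a lower bound for the number of sets. *Theoretical Computer Science*, 289:871–876, 2002.

[ANR95] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 18:221–237, 1995.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

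[Cas99] J. Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28:1941–1969, 1999.

[Cha75] G. Chaitin. A theory of program size formally identical to information theory. *Journal of the ACM*, 22:329–340, 1975.

[Cha76] G. Chaitin. Information-theoretic characterizations of recursive infinite strings. *Theoretical Computer Science*, 2:45–48, 1976.

[Day11] A. Day. Increasing the gap between descriptional complexity and algorithmic probability. *Transactions of the American Mathematical Society*, 363:5577–5604, 2011.

[FW79] R. Freivalds and R. Wiehagen. Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik*, 15, 1979.

[Gac83] P. Gács. On the relation between descriptional complexity and algorithmic probability. *Theoretical Computer Science*, 22:71–93, 1983.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

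[HR17] M. Hoyrup and C. Rojas. On the information carried by programs about the objects they compute. *Theory of Computing Systems*, 61, 2017. arXiv:1409.6977.

[JS93] S. Jain and A. Sharma. Learning with the knowledge of an upper bound on program size. *Information and Computation*, 102:118–166, 1993.

[Lev74] L. Levin. Laws of information conservation (non-growth) and aspects of the foundation of probability theory. *Problems of Information Transmission*, 10:206–210, 1974.

[Pit89] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[Sch75] C. P. Schnorr. Optimal enumerations and optimal Gödel numberings. *Mathematical Systems Theory*, 8:182–191, 1975.

[Sol77] R. Solovay. On random r.e. sets. In *Non-Classical Logics, Model Theory and Computability*, pages 283–307. North-Holland, 1977.

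[SVZ23] A. Shekhovtsov, N. Vereshchagin, and G. Zakharov. Enumerating complexity revisited. arXiv:2312.04187, 2023, revised version.

[Ver07] N. Vereshchagin. Kolmogorov complexity of enumerating finite sets. *Information Processing Letters*, 103:34–39, 2007.
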